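# A short proof of weighted $L_1$ rates for kernel density estimators of linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Schick and Wefelmeyer on kernel estimators for the stationary density of a linear process. Suppose that infinitely many coefficients $a_s$ are non-zero and that $\sum s|a_s|$ is finite. Let the innovation density have a moment of order greater than $2\gamma+1$ and a polynomially decaying characteristic function. Then a bounded kernel of order $r$ with enough moments and a bandwidth $b$ give the rate $(nb)^{-1/2}+b^r$ in the $L_1$-norm with weight $(1+|x|)^\gamma$, $\gamma\ge0$. The weighted smoothness assumptions of the original theorem are not needed.

## 1. Introduction

Let $X_1,\dots,X_n$ be observed from the linear process $X_t=\sum_{s=0}^\infty a_s\varepsilon_{t-s}$. The coefficients are absolutely summable with $a_0=1$, and the innovations $\varepsilon_t$ are i.i.d. and integrable, with density $f$ and characteristic function $\varphi$. Given a kernel $k$ and a bandwidth $b$, put $k_b(x)=k(x/b)/b$ and estimate the density $g$ of $X_0$ by

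$$\hat g(x)=\frac1n\sum_{j=1}^n k_b(x-X_j),\qquad x\in\mathbb R.$$

Work on this estimator includes Hall and Hart (1990), Tran (1992), and Wu and Mielniczuk (2002).

Schick and Wefelmeyer (2008) measure the error in the norm $\|h\|_V=\int V(x)|h(x)|\,dx$, where $V(x)=(1+|x|)^\gamma$ and $\gamma\ge0$. Their main result, Theorem 2.3, concerns processes with infinitely many non-zero coefficients and $\sum s|a_s|<\infty$. Under moment and weighted smoothness assumptions, recalled in Corollary 2.1 below, it gives

$$\|\hat g-g\|_V=O_P(n^{-1/2}b^{-1/2})+O(b^r) \tag{1.1}$$

for suitable kernels of any order $r$. Their proof, the only one known to us, splits the random part of the error into two terms by conditioning. One of these requires a covariance inequality with two interacting weights. The bias is handled by an induction through several weighted smoothness classes.

We use only the usual decomposition $\hat g-g=R+B$, where

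$$R=\hat g-k_b*g,\qquad B=k_b*g-g.$$

Both terms are controlled by one observation. A sum of sufficiently many non-zero terms $a_s\varepsilon_{-s}$ has a density with as many bounded derivatives as we like. If the innovations have a moment of order $\beta$, interpolation then makes the first $r$ derivatives integrable against $(1+|x|)^\alpha$ for any prescribed $\alpha<\beta$. The condition $\beta>2\gamma+1$ is strict, so this small loss costs nothing. The first derivative bounds the covariances in $R$, and the $r$-th derivative bounds $B$. In particular, weighted smoothness is derived rather than assumed.

The individual tools are known. The Cauchy–Schwarz reduction to a weighted variance, the conditioning inside each covariance, and the Taylor expansion of the bias are as in Schick and Wefelmeyer (2008). Bounding each integrated covariance by $1/b$ times a summable coefficient is the approach of Viennet (1997) and Dedecker and Prieur (2005). Dedecker and Merlevède (2017, Proposition 3.2) carry it over to the unweighted $L_1$-norm. They require a kernel of bounded variation, and their dependence condition becomes stronger as the moment order decreases to one. Smoothness of truncated sums was deduced from polynomial decay of $\varphi$ by Giraitis, Koul and Surgailis (1996).

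Our interpolation lemma is a weighted form of the classical Landau–Kolmogorov estimates for intermediate derivatives; for these see DeVore and Lorentz (1993, Chapter 2). A related bound of Bobkov (2024, Proposition 5.1), based on Fisher-type information, retains half of the moment order, whereas we need almost all of it. Our contribution is to use this interpolation in place of the splitting, the second weight and the smoothness classes. None of the results just cited is invoked in the proofs.

Section 2 contains the theorem and shows that it implies the original one. Sections 3 and 4 bound $R$ and $B$. The smoothness they require is proved in Section 5.

## 2. Results

Put $v(x)=1+|x|$. For a non-negative power $w$ of $v$, write $\|h\|_w=\int w(x)|h(x)|\,dx$. From $w(x+y)\le w(x)w(y)$ we get

$$\|h(\cdot-t)\|_w\le w(t)\|h\|_w,\qquad \|h_1*h_2\|_w\le\|h_1\|_w\|h_2\|_w. \tag{2.1}$$

If $h$ has $i\ge1$ continuous derivatives, the first inequality, applied to the integral remainder in Taylor's formula, gives

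$$\Big\|h(\cdot-t)-\sum_{l=0}^{i-1}\frac{(-t)^l}{l!}h^{(l)}\Big\|_w\le |t|^i\,w(t)\,\|h^{(i)}\|_w. \tag{2.2}$$

A kernel is an integrable function with integral one. Let $V=v^\gamma$ with $\gamma\ge0$, and let $r\ge2$ be an integer. As in Schick and Wefelmeyer (2008), a kernel $k$ has *$V$-order $r$* if $\|k\|_{v^rV}<\infty$ and $\int t^ik(t)\,dt=0$ for $1\le i<r$.

**Theorem 2.1.** *Let $V=v^\gamma$ with $\gamma\ge0$, and let $\beta>2\gamma+1$. Assume the following.*

(A) *Infinitely many $a_s$ are non-zero, and $\sum_{s\ge1}s|a_s|<\infty$.*

(F) *$E[|\varepsilon_0|^\beta]<\infty$, and $|\varphi(t)|=O(|t|^{-\delta})$ as $|t|\to\infty$ for some $\delta>0$.*

(K) *The kernel $k$ is bounded, has $V$-order $r$, and satisfies $\|k\|_{v^\beta}<\infty$.*

*Then there is a constant $C$ such that, for all $n\ge1$ and $0<b\le1$,*

$$E[\|R\|_V^2]\le \frac{C}{nb}\qquad\text{and}\qquad \|B\|_V\le Cb^r.$$

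*In particular, (1.1) holds.*

*Proof:* The two bounds are Propositions 3.1 and 4.1. Markov's inequality then gives (1.1). ∎

To state the original theorem we need some notation. For $1\le j\le\infty$, let $f_j$ be the density of $\sum_{0\le s<j}a_s\varepsilon_{-s}$, so that $f_\infty=g$. A function $h$ is *$w$-Lipschitz* if $\|h(\cdot-t)-h\|_w\le L|t|w(t)$ for some $L$ and all $t$. It has *finite $w$-variation* if $h(x)=\mu((-\infty,x])$ almost everywhere for a signed measure $\mu$ with $\mu(\mathbb R)=0$ and $\int w\,d|\mu|<\infty$. Neither notion enters the proof of Theorem 2.1.

**Corollary 2.1** (Schick and Wefelmeyer, 2008, Theorem 2.3). *Assume (A). Let $V=v^\gamma$, and let $\gamma,p,q\ge0$ satisfy $p+q>2\gamma+1$. Let $f$ have finite $V$-variation and a finite moment of order $p+\max(q,1)$. For some positive integer $m$, let $f_m$ be $v^q$-Lipschitz and $v^pf_m$ bounded. If (K) holds for some $\beta>2\gamma+1$, then (1.1) holds.*

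*Proof:* Replace $\beta$ by $\min(\beta,p+q)$. This still exceeds $2\gamma+1$, condition (K) is preserved, and $E[|\varepsilon_0|^\beta]$ is finite. The distributional derivative of $f$ is a finite signed measure $\mu$, so

$$|t\varphi(t)|=\Big|\int e^{itx}\mu(dx)\Big|\le|\mu|(\mathbb R).$$

Thus (F) holds with $\delta=1$, and Theorem 2.1 applies. ∎

The conditions on $f_m$ were not used, and ordinary bounded variation of $f$ suffices for every $\gamma$. Theorem 2.1 also admits unbounded $f$. For example, a gamma density with shape parameter $\delta<1$ and unit scale has $|\varphi(t)|=(1+t^2)^{-\delta/2}$. Under (A), (F) and (K), the bandwidth $b=n^{-1/(2r+1)}$ gives $E[\|\hat g-g\|_V]=O(n^{-r/(2r+1)})$.

From now on the assumptions of Theorem 2.1 are in force and $0<b\le1$. We fix

$$2\gamma+1<\alpha<\beta\qquad\text{and}\qquad W=v^\alpha.$$

The letter $C$ denotes finite constants that do not depend on $n$, $b$, $j$, $t$ or $x$. For a set $I$ of non-negative integers, Minkowski's inequality shows that $U=\sum_{s\in I}a_s\varepsilon_{j-s}$ satisfies

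$$E[|U|^\beta]^{1/\beta}\le C\sum_{s\in I}|a_s|\qquad\text{and hence}\qquad E[v^\beta(U)]\le C, \tag{2.3}$$

uniformly in $I$.

## 3. Behavior of $R$

The following variance bound asks for no smoothness of $h$, so it can be applied directly to $k_b$.

**Lemma 3.1.** *There is a constant $C$ such that, for every bounded measurable $h$ with finite $W$-norm and every $n$,*

$$\int W(x)\operatorname{Var}\Big(\sum_{j=1}^nh(x-X_j)\Big)dx\le Cn\,\|h\|_\infty\|h\|_W.$$

*Proof:* Put

$$\xi(x)=h(x-X_0)-E[h(x-X_0)],\qquad c_j(x)=E[\xi(x)h(x-X_j)].$$

Then $c_j(x)$ is the covariance at lag $j$, so by stationarity the integral is at most $2n\sum_{j\ge0}\|c_j\|_W$.

Take $m$ from Proposition 5.1. For the finitely many lags $j<m$, the bound $|\xi|\le2\|h\|_\infty$ and (2.1) give

$$\|c_j\|_W\le2\|h\|_\infty\|h\|_W\,E[W(X_0)].$$

For $j\ge m$, let $Z_j=\sum_{s\ge j}a_s\varepsilon_{j-s}$. The difference $X_j-Z_j$ involves only $\varepsilon_1,\dots,\varepsilon_j$. It has density $f_j$ and is independent of $(X_0,Z_j)$. Integrating it out and using $E[\xi(x)]=0$, we find

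$$c_j(x)=E\big[\xi(x)\big(h*f_j(x-Z_j)-h*f_j(x)\big)\big].$$

We let the shift act on $f_j$ and obtain from (2.1) that

$$\|c_j\|_W\le2\|h\|_\infty\|h\|_W\,E\big[\|f_j(\cdot-Z_j)-f_j\|_W\big]. \tag{3.1}$$

By Proposition 5.1, $\|f_j\|_W$ and $\|f_j'\|_W$ are bounded for $j\ge m$. Hence

$$\|f_j(\cdot-t)-f_j\|_W\le C(|t|+|t|^\beta),\qquad t\in\mathbb R,$$

by (2.2) with $i=1$ if $|t|\le1$, and by the triangle inequality and (2.1) if $|t|>1$.

Set $A_j=\sum_{s\ge j}|a_s|$. By (2.3), the expectation in (3.1) is at most $C(A_j+A_j^\beta)$. This is at most $CA_j$, because $\beta>1$ and $A_j\le A_0$. Finally, $\sum_{j\ge1}A_j=\sum_{s\ge1}s|a_s|$ is finite by (A). ∎

**Proposition 3.1.** *We have $E[\|R\|_V^2]\le C/(nb)$.*

*Proof:* Since $R=\hat g-E[\hat g]$, the Cauchy–Schwarz inequality gives

$$E[\|R\|_V^2]\le\int v^{2\gamma-\alpha}(x)\,dx\int W(x)\operatorname{Var}(\hat g(x))\,dx. \tag{3.2}$$

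The first integral is finite because $\alpha>2\gamma+1$. For the second, apply Lemma 3.1 to $h=k_b$, noting that $\|k_b\|_\infty=\|k\|_\infty/b$ and $\|k_b\|_W\le\|k\|_W$. ∎

## 4. Behavior of $B$

**Proposition 4.1.** *We have $\|B\|_V\le Cb^r$.*

*Proof:* By Proposition 5.1, $g$ has $r$ continuous derivatives and $\|g^{(r)}\|_V\le\|g^{(r)}\|_W<\infty$. Since $k$ has $V$-order $r$,

$$B(x)=\int\Big(g(x-bt)-\sum_{l=0}^{r-1}\frac{(-bt)^l}{l!}g^{(l)}(x)\Big)k(t)\,dt.$$

Now (2.2) and $V(bt)\le V(t)$ yield

$$\|B\|_V\le b^r\,\|g^{(r)}\|_V\int|t|^rV(t)|k(t)|\,dt, \tag{4.1}$$

and the last integral is finite by (K). ∎

**Remark 4.1.** Inequalities (3.2) and (4.1) also give the easier companion result for finitely many coefficients, Theorem 2.2 of Schick and Wefelmeyer (2008). In place of (A), (F) and (K), let exactly $N+1$ coefficients be non-zero, all with index below $m$. Let $f$ have finite $V$-variation, let $f$ and $k^2$ have finite $v^\beta$-norms for some $\beta>2\gamma+1$, and let $k$ have $V$-order $r\le N+1$.

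Observations at distance $m$ or more are independent, so $\operatorname{Var}(\hat g)\le(2m/n)\,k_b^2*g$. By (2.1) and (3.2), $E[\|R\|_V^2]\le C/(nb)$.

For the bias, let $g_\sigma$ be the convolution of $g$ with a centered normal density of variance $\sigma^2\le1$. The density $g$ is a convolution of $N+1$ rescaled copies of $f$. Differentiating $r$ of these once each turns them into signed measures that integrate $V$. Hence $\|g_\sigma^{(r)}\|_V$ is bounded in $\sigma$. Apply (4.1) with $g_\sigma$ in place of $g$ and let $\sigma\to0$. Fatou's lemma gives $\|B\|_V\le Cb^r$.

## 5. Smoothness in the $W$-norm

It remains to bound the derivatives of $f_j$. This section does not use Sections 3 and 4. Put $\eta=(\beta-\alpha)/(r+1)$ and choose an integer $M$ with

$$(M-r)\eta>\alpha+1. \tag{5.1}$$

**Lemma 5.1.** *Let $u$ be $M$ times continuously differentiable, with $u^{(M)}$ bounded and $\|u\|_{v^\beta}$ finite. Then $\|u^{(i)}\|_W$ is finite for $i=0,\dots,r$.*

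*Proof:* The polynomials of degree less than $M$ form a finite-dimensional space on which $\int_0^1|P(t)|\,dt$ is a norm. Hence all such polynomials satisfy

$$|P^{(i)}(0)|\le C\int_0^1|P(t)|\,dt,\qquad i=0,\dots,r,$$

with a constant depending only on $M$.

For $x\in\mathbb R$ and $0<\lambda\le1$, apply this to the Taylor polynomial $P(t)=\sum_{l<M}u^{(l)}(x)(\lambda t)^l/l!$. On $[0,1]$ it differs from $u(x+\lambda t)$ by at most $\|u^{(M)}\|_\infty\lambda^M$. Therefore

$$\lambda^r|u^{(i)}(x)|\le\lambda^i|u^{(i)}(x)|\le\frac C\lambda\int_0^1|u(x+y)|\,dy+C\lambda^M,$$

with $C$ independent of $x$ and $\lambda$. The choice $\lambda=v^{-\eta}(x)$ gives

$$W(x)|u^{(i)}(x)|\le C\,v^\beta(x)\int_0^1|u(x+y)|\,dy+C\,v^{\alpha-(M-r)\eta}(x).$$

By (2.1), the first term on the right has integral at most $C2^\beta\|u\|_{v^\beta}$. The second is integrable by (5.1). ∎

**Proposition 5.1.** *There is a positive integer $m$ such that the densities $f_j$, $m\le j\le\infty$, have versions with $r$ continuous derivatives, and*

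$$\sup_{m\le j\le\infty}\|f_j^{(i)}\|_W<\infty,\qquad i=0,\dots,r.$$

*Proof:* By (A), we can choose $m$ so that more than $(M+1)/\delta$ of the coefficients $a_0,\dots,a_{m-1}$ are non-zero. The characteristic function of $f_m$ is $\prod_{s<m}\varphi(a_st)$, and by (F) it is integrable against $v^M$. By Fourier inversion, $f_m$ has a version with bounded continuous derivatives of orders $0,\dots,M$. Its $v^\beta$-norm is finite by (2.3). Lemma 5.1 shows that $\|f_m^{(i)}\|_W$ is finite for $i\le r$.

For $m\le j\le\infty$, take the version $f_j(x)=E[f_m(x-U_j)]$, where $U_j=\sum_{m\le s<j}a_s\varepsilon_{-s}$. By dominated convergence it has continuous derivatives $f_j^{(i)}(x)=E[f_m^{(i)}(x-U_j)]$ for $i\le r$. Thus (2.1) and (2.3) give

$$\|f_j^{(i)}\|_W\le E[W(U_j)]\,\|f_m^{(i)}\|_W\le C.\qquad ∎$$
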